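# Stabilizing Variance Reduction under Biased Sampling using a Damped Full Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic variance reduced gradient method (SVRG) assumes that examples are drawn with exactly known probabilities. We ask what happens when each probability is only known to lie in the range $(1\pm\varepsilon)/n$. Although the minimizer remains a fixed point, we show that every $\varepsilon>0$ can make SVRG diverge on an $L$-smooth, $\gamma$-strongly convex problem. For a small fixed bias and long stages, the largest safe learning rate is $\Theta(\min\{1/L,\ \gamma/(\varepsilon^2L^2)\})$. The remedy is to multiply the full gradient by a constant $\rho\le1$, which needs no stored gradients and no estimate of the probabilities. We prove that this preserves the fast convergence guarantee of SVRG against all such samplers, including adaptive ones, if and only if $2\varepsilon<\rho\le1-\varepsilon$. Thus $\rho=2/3$ handles every bias below $1/3$, and no damping factor handles bias $1/3$.

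## 1 Introduction

Many learning problems have the form

$$\min_w P(w),\qquad P(w):=\frac1n\sum_{i=1}^n\psi_i(w).\tag{1}$$

Throughout, each $\psi_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth (its gradient is $L$-Lipschitz), and $P$ is $\gamma$-strongly convex. We write $\kappa=L/\gamma$, denote the minimizer by $w_*$, and set $\Delta(w)=P(w)-P(w_*)$. All norms are Euclidean.

The SVRG method of Johnson and Zhang [2013] works in stages. A stage computes $\tilde\mu=\nabla P(\tilde w)$ at a snapshot $\tilde w$, and then takes $m$ steps

$$w_t=w_{t-1}-\eta\big(\nabla\psi_{i_t}(w_{t-1})-\nabla\psi_{i_t}(\tilde w)+\tilde\mu\big),\qquad w_0=\tilde w.\tag{2}$$

Suppose that the $i_t$ are independent and uniform, $\eta<1/(2L)$, and the next snapshot is a random one of $w_0,\dots,w_{m-1}$. They prove that a stage then multiplies the expected value of $\Delta$ by at most

$$\alpha_0=\frac1{\gamma\eta(1-2L\eta)m}+\frac{2L\eta}{1-2L\eta}.\tag{3}$$

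Each digit of accuracy therefore costs $O(n+\kappa)$ gradient computations. Randomness is essential here, since deterministic methods need order $n\sqrt\kappa$ [Woodworth and Srebro, 2016].

How good does the randomness have to be? Let $q_{t,i}$ be the conditional probability that $i_t=i$, given the entire history of the run. We call the sampler *$\varepsilon$-biased* if

$$1-\varepsilon\le n\,q_{t,i}\le1+\varepsilon\qquad\text{for all }t\text{ and }i.\tag{4}$$

The optimizer does not know the $q_{t,i}$. This is the $n$-ary form of the source of Santha and Vazirani [1986]. It models, for example, a data loader that favors examples which are quick to fetch. We call the sampler *fixed* if it uses one distribution $q$ at every step.

A biased sampler makes stochastic gradient descent (SGD) minimize the wrong objective. SVRG appears to be protected, because $\tilde\mu$ comes from an exact pass over the data and $w_*$ is a fixed point for every sequence of indices. We will see that this fixed point can be unstable.

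Analyses of SVRG with non-uniform sampling, such as Xiao and Zhang [2014] and Sebbouh et al. [2019], divide by the probabilities and so must know them. Unknown sampling has been handled by methods that keep state for every component. Ying et al. [2025] obtain linear convergence for unknown fixed participation probabilities by gradient tracking. Powell and Lyu [2024] treat recurrent sampling by storing one surrogate per component. SDCA [Shalev-Shwartz and Zhang, 2013] is also robust, as Section 4 explains. Avoiding such storage, however, was the purpose of SVRG. The update we use is a rescaling of the B-SVRG estimator of Driggs et al. [2019]. Their convex analysis concerns uniform sampling and the opposite range of weights, $\rho\ge1$, and gives $O(n\kappa)$ gradient computations per digit. We know of no earlier $O(n+\kappa)$ rate under (4), for constant $\varepsilon$, without per-component storage.

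This paper has three main results.

- Every positive bias can make SVRG diverge, even when the sampler is fixed. We find the critical learning rate up to a constant factor (Theorems 2 and 3).
- Replacing $\tilde\mu$ by $\frac23\tilde\mu$ restores the rate $O(n+\kappa)$ per digit against adaptive samplers, for each $\varepsilon<1/3$. For fixed samplers, a suitable factor handles any bounded ratio between the probabilities (Theorem 1).
- The set of damping factors that work against all $\varepsilon$-biased samplers is exactly the interval $(2\varepsilon,\,1-\varepsilon]$ (Corollary 5).

## 2 Damped SVRG

For $\rho\in(0,1]$ we replace (2) by

$$w_t=w_{t-1}-\eta v_t,\qquad v_t=\nabla\psi_{i_t}(w_{t-1})-\nabla\psi_{i_t}(\tilde w)+\rho\tilde\mu.\tag{5}$$

Figure 1 gives the full procedure. The choice $\rho=1$ is the original SVRG, and the cost of a stage does not depend on $\rho$.

> **Procedure Damped SVRG**
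>
> **Parameters:** stage length $m$, learning rate $\eta$, damping factor $\rho$, starting point $\tilde w_0$
>
> **For** $s=1,2,\dots$
> 1. Set $w_0=\tilde w=\tilde w_{s-1}$ and compute $\tilde\mu=\nabla P(\tilde w)$.
> 2. For $t=1,\dots,m$, receive $i_t$ from the sampler and apply (5).
> 3. Set $\tilde w_s=w_T$. In **option I**, $T=m$. In **option II**, the optimizer draws $T$ uniformly from $\{0,\dots,m-1\}$, independently of the past.

*Figure 1: SVRG with a damped full gradient.*

To see the role of $\rho$, suppose that a stage uses a single distribution $q$, and let $Q=\sum_iq_i\psi_i$. The inner loop is then SGD on

$$F(w)=Q(w)-\big(\nabla Q(\tilde w)-\rho\tilde\mu\big)^\top w,\tag{6}$$

whose minimizer $z$ satisfies

$$\nabla Q(z)=\nabla Q(\tilde w)-\rho\nabla P(\tilde w).\tag{7}$$

For $Q=P$ and $\rho=1$ we get $z=w_*$. In general, (7) is a mirror descent step of size $\rho$ with mirror map $Q$, as in the local step of Shamir et al. [2014]. The standard condition for such a step is that $Q-\rho P$ be convex [Bauschke et al., 2017, Lu et al., 2018]. This is guaranteed when $\rho\le\min_i nq_i$. Since the numbers $nq_i$ average to one, the choice $\rho=1$ violates that inequality for every non-uniform $q$.

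Too much damping causes a different problem. A sampler that changes between stages also changes the mirror map, and this can cancel most of the progress of a short step.

To state the outcome precisely, call $(\rho,\varepsilon)$ *safe* if there are constants $c,C>0$ and $\alpha<1$ with the following property. For every problem (1), starting point and $\varepsilon$-biased sampler, and all $\eta\le c/L$ and $m\ge C/(\gamma\eta)$, option II satisfies

$$\mathbb E\,\Delta(\tilde w_s)\le C\kappa\,\alpha^s\Delta(\tilde w_0)\qquad\text{for all }s.\tag{8}$$

By (3), the pair $(1,0)$ is safe.

## 3 Analysis

Let $D_i(u,w)=\psi_i(u)-\psi_i(w)-\nabla\psi_i(w)^\top(u-w)$. We use the standard inequalities [Nesterov, 2004, Theorem 2.1.5]

$$\frac1{2L}\|\nabla\psi_i(u)-\nabla\psi_i(w)\|^2\le D_i(u,w)\le\frac L2\|u-w\|^2.\tag{9}$$

The first theorem covers adaptive and fixed samplers together.

**Theorem 1.** *Assume that there are constants $a_1,\dots,a_n\ge\rho$ and $\beta\in[0,1)$ such that, at every step of every stage,*

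$$a_i\le n\,q_{t,i}\le\rho+\beta a_i\qquad(i=1,\dots,n).$$

*Let $\eta<1/(2L)$ and*

$$\alpha=\max\left\{\frac1{\rho\gamma\eta m},\ \frac{\beta+12L\eta}{1-2L\eta}\right\}.$$

*Then the procedure in Figure 1 with option II satisfies $\mathbb E\,\Delta(\tilde w_s)\le(1+\kappa/\rho)\,\alpha^s\Delta(\tilde w_0)$.*

*Proof.* Fix a step and condition on its history. Write $w=w_{t-1}$ and $\pi_i=nq_{t,i}$, and define

$$G(u)=\frac1n\sum_ia_iD_i(w_*,u),\qquad G_t(u)=\frac1n\sum_i\pi_iD_i(w_*,u)\ge G(u).$$

Expanding the definition of $D_i$ gives the following identities. The first is the three-point identity of Chen and Teboulle [1993].

$$\begin{aligned}
(\nabla\psi_i(w)-\nabla\psi_i(\tilde w))^\top(w-w_*)&=D_i(w_*,w)+D_i(w,\tilde w)-D_i(w_*,\tilde w),\\
\tilde\mu^\top(w-w_*)&=\Delta(w)-\frac1n\sum_i\big[D_i(w,\tilde w)-D_i(w_*,\tilde w)\big].
\end{aligned}$$

Therefore

$$\begin{aligned}
\mathbb E\,v_t^\top(w-w_*)&=\rho\Delta(w)+G_t(w)+\frac1n\sum_i(\pi_i-\rho)\big[D_i(w,\tilde w)-D_i(w_*,\tilde w)\big]\\
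&\ge\rho\Delta(w)+G_t(w)-\beta G(\tilde w).
\end{aligned}\tag{10}$$

The inequality uses $0\le\pi_i-\rho\le\beta a_i$.

Next let $X_i=\nabla\psi_i(\tilde w)-\nabla\psi_i(w_*)$, so that $\tilde\mu=n^{-1}\sum_iX_i$. We have

$$\begin{aligned}
\mathbb E\|v_t\|^2&\le2\,\mathbb E\|\nabla\psi_{i_t}(w)-\nabla\psi_{i_t}(w_*)\|^2+4\,\mathbb E\|X_{i_t}\|^2+4\rho^2\|\tilde\mu\|^2\\
&\le4LG_t(w)+\frac{8L}n\sum_i(\pi_i+\rho^2)D_i(w_*,\tilde w)\\
&\le4LG_t(w)+24LG(\tilde w).
\end{aligned}$$

The second line follows from Jensen's inequality and (9), and the third from $\pi_i\le2a_i$ and $\rho^2\le a_i$.

Define $\Phi=\rho\Delta+(1-2L\eta)G$. The last two estimates and $G_t\ge G$ give

$$\mathbb E\|w_t-w_*\|^2\le\|w_{t-1}-w_*\|^2-2\eta\,\Phi(w_{t-1})+2\eta(\beta+12L\eta)G(\tilde w).$$

Sum over the stage, take expectations conditioned on its start, and use $\|\tilde w-w_*\|^2\le2\Delta(\tilde w)/\gamma$. With option II this yields

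$$\mathbb E\,\Phi(\tilde w_s)\le\frac{\Delta(\tilde w)}{\gamma\eta m}+(\beta+12L\eta)G(\tilde w)\le\alpha\,\Phi(\tilde w).$$

Finally, $n^{-1}\sum_ia_i\le1$ and (9) imply $G\le\kappa\Delta$. Hence $\rho\Delta\le\Phi\le(\rho+\kappa)\Delta$, and iterating over stages proves the theorem. □

For an $\varepsilon$-biased sampler we take $a_i=1-\varepsilon$ and $\beta=(1+\varepsilon-\rho)/(1-\varepsilon)$. The conditions $a_i\ge\rho$ and $\beta<1$ become

$$2\varepsilon<\rho\le1-\varepsilon,\tag{11}$$

so every pair in this range is safe. Relative accuracy $\zeta$ then costs $O((n+\kappa)\ln(\kappa/\zeta))$ gradient computations. For example, if $\varepsilon\le1/6$, then $\rho=2/3$, $\eta=0.01/L$ and $m\ge200\kappa$ give $\alpha\le3/4$.

For a fixed sampler with $0<a\le nq_i\le b$, we take $a_i=nq_i$, $\rho=a$ and $\beta=1-a/b$. The same complexity follows for every constant ratio $b/a$.

Without damping, some terms $D_i(w,\tilde w)$ in (10) have negative coefficients. For quadratic losses a small negative coefficient is harmless, because $D_i(w,\tilde w)\le2D_i(w_*,w)+2D_i(w_*,\tilde w)$. General convex losses do not satisfy this inequality. The next theorem gives what can still be guaranteed for the original method.

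**Theorem 2.** *Consider option II with $\rho=1$, $\eta<1/(2L)$, and a fixed $\varepsilon$-biased sampler with $\varepsilon\le1/10$. With $\alpha_0$ as in (3),*

$$\mathbb E\,\Delta(\tilde w_s)\le(2+41\varepsilon^2\kappa)\Big[\tfrac12+(5+230\varepsilon^2\kappa)\,\alpha_0\Big]^s\Delta(\tilde w_0).$$

*Proof.* Translate so that $w_*=0$, and subtract from each $\psi_i$ its tangent plane at $0$. This changes neither the iterates nor $\Delta$. Now $\psi_i\ge\psi_i(0)=0$ and $P=\Delta$. The function $Q=\sum_iq_i\psi_i$ is $0.9\gamma$-strongly convex, and $0.9P\le Q\le1.1P$. Its convex conjugate thus satisfies $0\le Q^*(g)\le\|g\|^2/(1.8\gamma)$. Define

$$b(w)=\nabla Q(w)-\nabla P(w)=\sum_iq_ir_i\nabla\psi_i(w),\qquad r_i=1-\frac1{nq_i},$$

$$Y(w)=\max\{Q^*(2b(w)),\ Q^*(-2b(w))\}.$$

Here $|r_i|\le\varepsilon/0.9\le1/9$. Convexity and $Q^*(0)=0$ give $Q^*(\pm b(w))\le Y(w)/2$.

Fix a stage and let $\tilde b=b(\tilde w)$. In (6) we have $F(w)=Q(w)-\tilde b^\top w$ and $\nabla Q(z)=\tilde b$. Put

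$$D(w)=F(w)-F(z)=Q(w)-\tilde b^\top w+Q^*(\tilde b)=\sum_iq_iD_i(w,z).$$

Since $\nabla F(\tilde w)=\tilde\mu$, the stage is an unbiased SVRG stage for $F$. The proof of (3) applies unchanged when the objective is a $q$-weighted average and the indices are drawn from $q$. Hence

$$\mathbb E\,D(\tilde w_s)\le\frac{\alpha_0}{0.9}D(\tilde w)\le\frac{\alpha_0}{0.9}\big[2Q(\tilde w)+Y(\tilde w)\big],\tag{12}$$

where we used $-\tilde b^\top\tilde w\le Q(\tilde w)+Q^*(-\tilde b)$. Similarly, $2\tilde b^\top w\le Q(w)+Y(\tilde w)$ gives

$$Q(w)\le2D(w)+Y(\tilde w).\tag{13}$$

It remains to bound $Y(w)$. For $t_i\in[0,1]$ and any $u$, nonnegativity and convexity of $\psi_i$ give

$$t_i\nabla\psi_i(z)^\top u-\psi_i(u)\le t_i\big[\nabla\psi_i(z)^\top u-\psi_i(u)\big]\le t_iD_i(0,z)\le D_i(0,z).$$

Since $\sum_iq_iD_i(0,z)=Q^*(\tilde b)$, it follows that $Q^*\big(\sum_iq_it_i\nabla\psi_i(z)\big)\le Q^*(\tilde b)$. The choice $t_i=(1\pm9r_i)/2$ shows that $g_\pm=(\tilde b\pm9b(z))/2$ satisfies $Q^*(g_\pm)\le Y(\tilde w)/2$. Now consider the convex combination

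$$\pm2b(w)=\tfrac49\,g_\pm+\tfrac29\,(-\tilde b)+\tfrac13\big(\pm6[b(w)-b(z)]\big).$$

By Jensen's inequality and (9), $\|b(w)-b(z)\|^2\le2L(\varepsilon/0.9)^2D(w)$. Applying $Q^*$ therefore yields

$$Y(w)\le\tfrac13Y(\tilde w)+17\varepsilon^2\kappa\,D(w).\tag{14}$$

Let $\Psi=Q+6Y$. From (13) and (14) we get $\Psi(w)\le3Y(\tilde w)+(2+102\varepsilon^2\kappa)D(w)$. By (12),

$$\mathbb E\,\Psi(\tilde w_s)\le\Big[\tfrac12+(5+230\varepsilon^2\kappa)\alpha_0\Big]\Psi(\tilde w).$$

Lastly, $\|b(w)\|^2\le2L(\varepsilon/0.9)^2Q(w)$, so $0.9\Delta\le\Psi\le1.1(1+33\varepsilon^2\kappa)\Delta$. This proves the claim. □

Thus the original method converges linearly for all large $m$, provided that $\eta$ is at most a small constant times $\min\{1/L,\ \gamma/(\varepsilon^2L^2)\}$. Section 5 shows that this restriction is necessary.

## 4 SDCA under Biased Sampling

Johnson and Zhang [2013] explain SDCA and SVRG by a common mechanism: both are unbiased stochastic gradient methods with vanishing variance. Biased sampling separates the two. The following observation is a direct consequence of the analysis of Shalev-Shwartz and Zhang [2013].

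Let $\psi_i(w)=\phi_i(w)+\frac\lambda2\|w\|^2$, with $\phi_i$ convex and $L$-smooth. SDCA stores vectors $y_i$ in the domain of $\phi_i^*$ and maintains $w=-(\lambda n)^{-1}\sum_iy_i$. On receiving index $i$, one version of it sets

$$y_i\leftarrow(1-\omega)y_i+\omega\nabla\phi_i(w),\qquad\omega=\frac{\lambda n}{L+\lambda n}.$$

Since $\phi_i^*$ is $1/L$-strongly convex, this step increases the dual objective $-n^{-1}\sum_j\phi_j^*(y_j)-\frac\lambda2\|w\|^2$ by at least

$$\frac\omega n\big[\phi_i(w)+\phi_i^*(y_i)-w^\top y_i\big].$$

The bracket is nonnegative for every $i$, and its average over $i$ is the duality gap. Under (4), each step therefore multiplies the expected dual suboptimality by at most

$$1-\frac{1-\varepsilon}{n+L/\lambda}.$$

SDCA tolerates every $\varepsilon<1$, because no index can decrease its dual objective. The guarantee for SVRG depends instead on cancellation between different indices.

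## 5 Counterexamples

Both constructions use a standard estimate for SGD; see Needell et al. [2014] for bounds of this kind. Suppose that a stage uses a single distribution $q$, the $\psi_i$ are $L'$-smooth, $Q$ is $\lambda$-strongly convex, and $\eta\le1/(2L')$. With $z$ as in (7), let

$$V=\sum_iq_i\|\nabla\psi_i(z)-\nabla\psi_i(\tilde w)+\rho\tilde\mu\|^2.$$

Given $w_{t-1}=w$, strong convexity gives $\mathbb E\,v_t^\top(w-z)\ge F(w)-F(z)+\frac\lambda2\|w-z\|^2$. Inequality (9) gives $\mathbb E\|v_t\|^2\le4L'[F(w)-F(z)]+2V$. Expanding $\|w_t-z\|^2$ and iterating, we obtain

$$\mathbb E\|w_t-z\|^2\le(1-\eta\lambda)^t\|\tilde w-z\|^2+2\eta V/\lambda.\tag{15}$$

We first treat insufficient damping.

**Theorem 3.** *For every $\delta\in(0,1/2]$ there is a constant $C$ such that the following holds. Let $\varepsilon\le1/2$, $\tau=\rho-(1-\varepsilon)>0$ and $\theta=\eta L\le2$. Assume that $n$ is even and*

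$$\kappa\ge\frac C{\tau^2\theta},\qquad m\ge\frac C{\tau^2\theta^2},\qquad n\ge\frac C{\tau^2\theta^3}.$$

*Then there are a problem (1), a fixed $\varepsilon$-biased sampler and a point $\tilde w_0\ne w_*$ such that, with either option and for every $s$,*

$$\Pr\big(\|\tilde w_s-w_*\|\ge2^s\|\tilde w_0-w_*\|\big)\ge(1-\delta)^s.$$

*In particular, $\mathbb E\,\Delta(\tilde w_s)$ grows geometrically.*

The example combines two effects. The sampler slightly underweights a penalty on positive coordinates, so a stage overshoots far into the nearly flat negative region. Sampling noise then creates new positive coordinates, in proportion to the overshoot, and these start the next overshoot.

*Proof.* Rescaling the functions and $\eta$ reciprocally leaves the iterates unchanged. We may thus assume $L=200$, so that $\eta\le1/100$. Let $\nu>0$ be a small constant depending only on $\delta$. Constants hidden in $O(\cdot)$ below are absolute. Set

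$$d=n/2,\qquad\lambda=\nu^4\tau^2\eta,\qquad\sigma=\nu\sqrt\lambda.$$

For large $C$, the assumptions imply

$$\lambda\ge\gamma,\qquad m\ge\frac1{\nu^2\eta\lambda},\qquad d\ge\frac1{\nu\eta^2\sigma^2}.\tag{16}$$

*The problem.* Write $w[k]$ for the $k$th coordinate of $w$, $w_{\setminus k}$ for $w$ with that coordinate set to zero, and $[w]_+$ for the coordinatewise positive part. Let $h_j(w)$ be half the squared distance from $w$ to the convex cone $\{u:u[j]\ge\sigma\|u_{\setminus j}\|\}$. The components are

$$\psi_{j,\ell}(w)=h_j(w)+\frac\ell2\|[w]_+\|^2+\frac\lambda2\|w\|^2,\qquad j\in\{1,\dots,d\},\quad\ell\in\{0,1\}.$$

Each is $3$-smooth, $\lambda$-strongly convex and minimized at $w_*=0$. The sampler draws $j$ uniformly, and independently takes $\ell=1$ with probability $(1-\varepsilon)/2$.

We record two properties. First, $h_j(w)\le\frac12(\sigma\|w\|+|w[j]|)^2$. Since $d\ge\sigma^{-2}$, the average $B=d^{-1}\sum_jh_j$ satisfies $B(w)\le2\sigma^2\|w\|^2$. By convexity, $\nabla B(w)^\top u\le B(w+u)\le8\sigma^2\|w\|^2$ whenever $\|u\|=\|w\|$. Put $N(w)=\nabla B(w)+\lambda w$. Using $8\sigma^2\le\lambda$ and $\|\nabla h_j\|^2=2h_j$, we get

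$$\|N(w)\|\le2\lambda\|w\|,\qquad\frac1d\sum_j\|\nabla h_j(w)\|^2\le4\sigma^2\|w\|^2.\tag{17}$$

Second, for some $\chi\in[0,3]$ depending on $w,j,\ell,k$,

$$\partial_k\psi_{j,\ell}(w)=\chi\,w[k]-\mathbf 1\{j=k\}\frac{\sigma\|w_{\setminus k}\|}{1+\sigma^2}.\tag{18}$$

By convexity and smoothness, it suffices to verify this when $w[k]=0$. For $j\ne k$, the function $h_j$ is even in $w[k]$. For $j=k$, the gradient of $h_k$ is $w$ minus its projection onto the cone, and the projection has $k$th coordinate $\sigma\|w\|/(1+\sigma^2)$.

Call $w$ *good* if $w\ne0$ and $\|[w]_+\|\ge\sigma\sqrt\eta\,\|w\|/200$. We start from the first standard basis vector, which is good. It suffices to show that, from a good snapshot $\tilde w$, the next snapshot is good and at least twice as long with probability $1-O(\nu)$.

*The stage overshoots.* Let $R=\|z\|$. Equation (7) reads

$$(1-\varepsilon)[z]_++\tau[\tilde w]_+=2(1-\rho)N(\tilde w)-2N(z).$$

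Both terms on the left are nonnegative vectors. By (17), each therefore has norm at most $4\lambda(\|\tilde w\|+R)$. On the other hand, $\tau\sigma\sqrt\eta=\lambda/\nu$, so goodness gives $\tau\|[\tilde w]_+\|\ge\lambda\|\tilde w\|/(200\nu)$. For small $\nu$, using also $\tau\le1-\varepsilon$, we conclude that

$$R\ge100\|\tilde w\|,\qquad\max\{\|[\tilde w]_+\|,\|[z]_+\|\}\le5\lambda R/\tau.\tag{19}$$

The random vector in the definition of $V$ has mean zero. Deleting its deterministic terms $\lambda(z-\tilde w)+\rho\tilde\mu$ can thus only increase its second moment. By (17) and (19),

$$V=O(\sigma^2+\lambda^2/\tau^2)R^2=O(\nu^2\lambda)R^2.$$

For $t\ge1/(\nu\eta\lambda)$, (15) now gives $\mathbb E\|w_t-z\|^2=O(\nu)R^2$.

Let $r=\lfloor1/(100\eta)\rfloor$, so that $1/200\le\eta r\le1/100$. By (16), the selected index satisfies $T-r\ge1/(\nu\eta\lambda)$ with probability $1-O(\nu)$. It is independent of the samples. Markov's inequality then shows that, with probability $1-O(\nu)$,

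$$R/2\le\|w_{T-r}\|\le3R/2.$$

Condition on such values of $T$ and $w_{T-r}$. While the iterate has norm at most $2R$, a step has length at most $\eta(6R+6\|\tilde w\|)\le7\eta R$. Hence

$$0.4R\le\|w_t\|\le2R\qquad(T-r\le t\le T).\tag{20}$$

In particular, $\|w_T\|\ge40\|\tilde w\|$.

*The last $r$ steps restore goodness.* Let $\xi=\eta\sigma R/100$. Call coordinate $k$ *quiet* if $|w_{T-r}[k]|$, $|\tilde w[k]|$ and $|\tilde\mu[k]|$ are all at most $\xi$. The squared norms of these three vectors sum to at most $3R^2$. By (16), at most $3R^2/\xi^2=O(\nu)d$ coordinates are not quiet, and $r\le\nu d$.

Each of the last $r$ draws therefore has probability $1-O(\nu)$ of selecting a quiet coordinate that none of the other $r-1$ draws selects. By Markov's inequality, with probability $1-O(\nu)$ at least $r/2$ quiet coordinates are drawn exactly once.

Let $k$ be such a coordinate. By (18), each of these $r$ steps has the form

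$$w[k]\leftarrow(1-\eta\chi)w[k]+e+\mathbf 1\{j=k\}\,\eta\sigma\frac{\|w_{\setminus k}\|-\|\tilde w_{\setminus k}\|}{1+\sigma^2},\qquad|e|\le4\eta\xi.$$

Until $k$ is drawn, $|w[k]|\le\xi+4\eta r\xi\le2\xi$. When it is drawn, (19) and (20) show that the last term is at least

$$\eta\sigma\,\frac{0.4R-2\xi-0.01R}{1+\sigma^2}\ge30\xi.$$

Unrolling the recursion gives $w_T[k]\ge30\xi(1-3\eta)^r-\xi-4\eta r\xi\ge20\xi$. Consequently,

$$\|[w_T]_+\|\ge20\xi\sqrt{r/2}\ge\frac{\sigma\sqrt\eta\,R}{100}\ge\frac{\sigma\sqrt\eta\,\|w_T\|}{200}.$$

Thus $w_T$ is good. Choosing $\nu$ so that the total failure probability is at most $\delta$, and iterating over stages, proves the probability bound. The last claim follows from $\Delta(w)\ge\frac\gamma2\|w\|^2$ and $4(1-\delta)\ge2$. □

All components in this example have the same minimizer. Plain SGD with the same learning rate converges linearly on it for every sequence of indices, so the divergence is caused by the variance reduction itself.

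For $\rho=1$ we have $\tau=\varepsilon$, and the first condition of Theorem 3 is $\eta\ge C\gamma/(\varepsilon^2L^2)$. Learning rates above $2/L$ already fail when every $\psi_i$ equals $Lw^2/2$. Together with Theorem 2, this settles the case of fixed samplers with $\varepsilon\le1/10$. The largest learning rate at which SVRG with option II converges, on all problems and for all large $m$, is

$$\Theta\big(\min\{1/L,\ \gamma/(\varepsilon^2L^2)\}\big).$$

Retuning $\eta$ and $m$ cannot replace damping. Fix $\varepsilon\in(0,1/2]$, take $\theta\le2$, and consider the benchmark case $\kappa=n$ of Johnson and Zhang [2013], with $n$ even and large. When every $\psi_i$ equals $\gamma w^2/2$, SVRG needs $\Omega(n/\theta)$ inner steps to halve the error. This is $\Omega(n^{4/3})$ if $\theta=O(n^{-1/3})$. For larger $\theta$, the conditions on $\kappa$ and $n$ in Theorem 3 hold, so avoiding divergence forces $m=O(\theta^{-2})$. The quadratic then takes $\Omega(n\theta)$ stages, each costing at least $n$. Hence every choice of $(\eta,m)$ that always converges has worst-case cost $\Omega(n^{4/3})$ per digit, whereas the damped method has rate $O(n)$ per digit.

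We now turn to excessive damping.

**Theorem 4.** *Let $0<\rho\le2\varepsilon\le1$ and let $S\ge1$ be an integer. Put $H=\min\{8S,\ 2\rho/(2\varepsilon-\rho)\}$, where the second entry is infinite if $\rho=2\varepsilon$. There are a problem (1) with $n=2$ and $\kappa=1+8S(1+H)^2/\rho^2$, an $\varepsilon$-biased sampler, and a point $\tilde w_0\neq w_*$ with the following property. For either option, if $\eta$ is sufficiently small and $\eta m$ is sufficiently large, then*

$$\mathbb E\,\Delta(\tilde w_s)\ge\frac\rho{8(1+H)^2}\,\Delta(\tilde w_0)\qquad\text{for all }s\le S.$$

*Proof.* In stage $k+1$, the sampler draws $i\in\{1,2\}$ with probability $\pi_k^i/2$. Here $\pi_k^i=1+\varepsilon$ if $i\equiv k\pmod2$, and $\pi_k^i=1-\varepsilon$ otherwise.

Let $d=2S$, and define

$$c_0=0,\qquad(1+\varepsilon-\rho)\,c_{r+1}=(1-\varepsilon)\,c_r+2\rho.$$

Since $1+\varepsilon-\rho\ge1-\varepsilon\ge1/2$, we have $c_{r+1}\le c_r+4$. If $\rho<2\varepsilon$, the sequence also stays below its fixed point $2\rho/(2\varepsilon-\rho)$. Thus $0\le c_r\le H$ for $r\le d$.

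For $k=0,\dots,d$, let $x_k\in\mathbb R^d$ have its first $k$ coordinates equal to $-1$ and the rest zero. At $x_k$ we prescribe for $\psi_i$ the value $f_k=-(1-\rho/2)k$ and the gradient

$$g_k^i[j]=\begin{cases}(1-\rho)^{k-j+1},&j\le k,\\1+c_{j-k-1}\mathbf 1\{i\equiv k\ (\mathrm{mod}\ 2)\},&j>k.\end{cases}$$

For $k<d$, these vectors satisfy

$$\sum_{i=1}^2\pi_k^i(g_{k+1}^i-g_k^i)+\rho\sum_{i=1}^2g_k^i=0.\tag{21}$$

Indeed, in a coordinate $j\le k+1$ the two gradients agree, and passing from $k$ to $k+1$ multiplies them by $1-\rho$. In a coordinate $j>k+1$, (21) is the recursion for $c_{r+1}$ with $r=j-k-2$.

We use the interpolation theorem of Taylor et al. [2017]. It states that finitely many triples $(x_k,g_k,f_k)$ are the points, gradients and values of a convex $L'$-smooth function if and only if

$$f_l-f_k-g_k^\top(x_l-x_k)\ge\frac{\|g_l-g_k\|^2}{2L'}\qquad\text{for all }k,l.$$

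Our gradients satisfy $g_k^i[j]\le1-\rho$ for $j\le k$ and $g_k^i[j]\ge1$ for $j>k$. Therefore

$$f_l-f_k-(g_k^i)^\top(x_l-x_k)\ge\frac\rho2|l-k|=\frac\rho2\|x_l-x_k\|^2.$$

Set $\gamma=\rho/2$, and subtract the values and gradients of $\frac\gamma2\|w\|^2$ from the data. The left side remains at least $\rho/4$ for $l\ne k$, and the new gradients have entries in $[0,1+H]$. The interpolation condition thus holds with $L'=2d(1+H)^2/\rho$. Adding the quadratic back gives $\gamma$-strongly convex functions $\psi_1,\psi_2$ with the prescribed data and $L=L'+\gamma$. This is the stated value of $\kappa$.

Start from $\tilde w_0=x_0$. The solution $z$ of (7) depends continuously on the snapshot. By (21), in stage $k+1$ it equals $x_{k+1}$ when the snapshot is $x_k$. For either option, (15) gives

$$\mathbb E\|\tilde w_{k+1}-z\|^2\le\frac{\|\tilde w_k-z\|^2}{\gamma\eta m}+\frac{2\eta V}\gamma,$$

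conditionally on $\tilde w_k$. As $\eta\to0$ and $\eta m\to\infty$, this tends to zero uniformly over bounded snapshots. By induction, $\tilde w_k\to x_k$ in probability for each $k\le d$, and so $\liminf\mathbb E\,\Delta(\tilde w_k)\ge\Delta(x_k)$.

For $s\le S$ we have $\Delta(x_s)\ge f_s-f_d\ge d/4$. Also, $\Delta(x_0)\le\|\nabla P(x_0)\|^2/(2\gamma)\le d(1+H)^2/\rho$. The ratio of these bounds is twice the claimed constant, which completes the proof. □

When $\rho<2\varepsilon$, the number $H$ is bounded independently of $S$. Reaching a constant relative accuracy then takes $\Omega(\kappa)$ full gradients, as for gradient descent.

**Corollary 5.** *For $\rho\in(0,1]$ and $\varepsilon\in[0,1)$, the pair $(\rho,\varepsilon)$ is safe if and only if $2\varepsilon<\rho\le1-\varepsilon$.*

*Proof.* Sufficiency is (11). For necessity we may assume $\varepsilon\le1/2$: the argument below rules out every $\rho$ at $\varepsilon=1/2$, and increasing $\varepsilon$ only adds samplers.

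If $\rho>1-\varepsilon$, Theorem 3 contradicts (8) for every proposed $c$ and $C$, on taking $\kappa$, $m$ and $n$ large. If $\rho\le2\varepsilon$, Theorem 4 gives $\kappa=O(S^3)$ and relative error $\Omega(S^{-2})$ after $S$ stages, with $\eta\le c/L$ and $m\ge C/(\gamma\eta)$. This contradicts (8) for large $S$. □

## 6 Conclusion

An exact full gradient keeps the solution of SVRG in place under biased sampling, but it does not keep that solution stable. Damping the full gradient restores fast convergence with no additional work per stage and no additional storage. The factor $2/3$ is the only one that is safe for every bias below $1/3$.

Our convergence theorems use option II, while the counterexamples cover both options. The counterexamples are worst-case constructions, and their constants have not been optimized. The limit $1/3$ concerns the update (5) and the guarantee (8). Whether another method without per-component storage can match SDCA under larger adaptive bias remains open.
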